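# The Exact Worst-Case Error of the Mixture Weight Method for Conditional Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture weight method trains $p$ conditional maxent models on disjoint samples of size $m$ and averages their weight vectors. We determine its worst-case error, up to universal constants, for every sample size and every number of machines. With features of norm at most $R$ and regularization parameter $\lambda\le R^2$, the worst-case expected distance to the population solution is of order
$$\frac{R}{\lambda\sqrt{pm}}+\min\Big\{\frac{R^3}{\lambda^2m},\frac{R}{\lambda\sqrt m}\Big\}.$$
The second term was $R/(\lambda\sqrt m)$ in the analysis of Mann et al., and at least $R^5/(\lambda^3m)$ in that of Zhang, Duchi and Wainwright. This is the extreme case of a finer formula, also matched by a lower bound, involving the effective dimension and a measure of misspecification. For well-specified models of bounded norm, the number of machines that can be used without loss rises from $\lambda^2m/R^4$ to $\lambda m/R^2$. The upper bounds depend neither on the dimension nor on the number of classes.

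## 1 Introduction

A simple way to train a conditional maximum entropy model, or multinomial logistic regression, on a large sample is to split the sample among $p$ machines, solve the $L_2$-regularized problem on each, and average the solutions. This is the mixture weight method of Mann, McDonald, Mohri, Silberman and Walker [7]. Their main theorem shows that the error of the mixture concentrates around its expectation at the rate of the pooled sample. Their bound on the expectation, however, is that of a single machine, so it does not establish any gain from averaging.

Zhang, Duchi and Wainwright [16] proved such a gain for smooth losses, with a mean squared error in $O(1/(pm)+1/m^2)$. Asymptotic refinements appear in [12, 15]. When the curvature comes from the regularizer, the second term of [16] carries a factor $\lambda^{-6}$, which cancels the gain already at the value $\lambda=m^{-1/4}$ discussed in [7]. In the other direction, Shamir, Srebro and Zhang [14] constructed a strongly convex problem, not of maxent form, on which averaging is useless for $\lambda<1/(9\sqrt m)$. In kernel spaces, Lian and Guo [6] give conditions under which averaging attains optimal rates for a class of convex losses.

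The role of $\lambda$ is delicate even on one machine. Analyses based on self-concordance [1, 8] confine the solution to a region where the Hessian is nearly constant. In general this requires $m\gtrsim dR^2/\lambda$, where $d$ is the effective dimension. Weaker requirements are known under distributional assumptions on the features [4, 11].

This paper determines the worst-case error of the unmodified mixture weight method, assuming only bounded features. We state the rate and compare it with earlier bounds (Section 2), prove the upper bound by an argument that does not localize the solution (Section 3), and construct maxent problems that attain it in every regime (Section 4).

## 2 Mixture Training of Conditional Maxent Models

This section fixes the notation, introduces the two quantities that govern the error, and compares the resulting bounds. We write $C,c$ for positive universal constants, which may change from line to line. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ in our statements and proofs hide only such constants.

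### 2.1 Optimization Problem

A *problem* consists of an input space $\mathcal X$, a finite label set $\mathcal Y$, a distribution $D$ on $\mathcal X\times\mathcal Y$, and a feature map $\Phi$ into a separable Hilbert space $H$ with $\|\Phi\|\le R$. Let $p_w[y|x]\propto\exp(w\cdot\Phi(x,y))$, and let $L_z(w)=-\log p_w[y|x]$ for $z=(x,y)$. For $\lambda>0$ and an i.i.d. sample $S=(z_1,\dots,z_m)$, put
$$F_S(w)=\lambda\|w\|^2+\frac1m\sum_{i=1}^mL_{z_i}(w),\qquad F^\star(w)=\lambda\|w\|^2+\mathrm E[L_z(w)].$$
Let $w^\star$ minimize $F^\star$. The regularized excess risk $\mathcal E(w)=F^\star(w)-F^\star(w^\star)$ is at least $\lambda\|w-w^\star\|^2$. We set $\kappa=R^2/\lambda$.

### 2.2 Mixture Weight Method

Given independent samples $S_1,\dots,S_p$ of size $m$ and a fixed probability vector $\mu\in\mathbb R^p$, the method returns $w_\mu=\sum_k\mu_kw_k$, where $w_k$ minimizes $F_{S_k}$. The uniform mixture $\mu_0$ has $\|\mu_0\|^2=1/p$. We write $w_{pm}$ for the solution on the pooled sample with the same $\lambda$.

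Theorem 3 of [7] states that, with probability at least $1-\delta$,
$$\|w_\mu-w^\star\|\le\mathrm E\|w_\mu-w^\star\|+\frac{R\|\mu\|}{\lambda}\sqrt{\frac{2\log(1/\delta)}m}.\tag{1}$$
The expectation is bounded there by $\sqrt2R/(\lambda\sqrt m)$.

### 2.3 Effective Dimension and Dispersion

Let $q_x=p_{w^\star}[\cdot|x]$ and $\varphi(x,y)=\Phi(x,y)-\mathrm E_{q_x}\Phi(x,\cdot)$, so that $\nabla L_z(w^\star)=-\varphi(z)$. We write $\langle f\rangle=\mathrm E_x\mathrm E_{y\sim q_x}f(x,y)$, where $\mathrm E_x$ always integrates over a fresh input. Define
$$A_0=\langle\varphi\otimes\varphi\rangle,\qquad A=\nabla^2F^\star(w^\star)=2\lambda I+A_0,\qquad\Sigma=\mathrm{Cov}(\nabla L_z(w^\star)).$$
The effective dimension is $d_\star=\mathrm{tr}(A^{-1}\Sigma)$. For given $R$ and $\lambda$, let $\mathcal P(\rho,d)$ be the class of problems with
$$\Sigma\preceq\rho A\qquad\text{and}\qquad d_\star\le d.$$
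Since $\mathrm{tr}\,\Sigma\le4R^2$, every problem belongs to $\mathcal P(2\kappa,2\kappa)$. The *dispersion* $\rho$ is much smaller when the model fits.

**Proposition 1.** *Let $\mathcal K=\mathrm E_x\mathrm{KL}(D(\cdot|x)\,\|\,q_x)$. Then $\Sigma\preceq\max\{2,4\kappa\mathcal K\}A$. If $D(\cdot|x)=p_{w_0}[\cdot|x]$ for some $w_0\in H$, then $\Sigma\preceq\max\{2,4R^2\|w_0\|^2\}A$.*

*Proof.* We have $D(y|x)\le2q_x(y)+2(\sqrt{D(y|x)}-\sqrt{q_x(y)})^2$, and the squares sum over $y$ to at most the relative entropy. Hence $\Sigma\preceq\mathrm E_D[\varphi\otimes\varphi]\preceq2A_0+8R^2\mathcal KI$. In the well-specified case, $F^\star(w^\star)\le F^\star(w_0)$ gives $\mathcal K\le\lambda\|w_0\|^2$. □

### 2.4 Comparison of Error Bounds

Our main result, Theorems 3 and 4 together, is that for all $m$, $p$, $\mu$ and all $2\le\rho\le d\le2\kappa$,
$$\sup_{\mathcal P(\rho,d)}\lambda\,\mathrm E\|w_\mu-w^\star\|^2\;\asymp\;\mathcal R:=\min\Big\{\frac dm\Big(\|\mu\|^2+\frac{\rho\kappa}m\Big),\ \frac\kappa m\Big\}.\tag{2}$$
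The same holds for $\lambda(\mathrm E\|w_\mu-w^\star\|)^2$ and, when $m\ge C\kappa$, for $\mathrm E[\mathcal E(w_\mu)]$.

Table 1 compares (2) with earlier bounds. The row for [16] uses the constants available for all maxent problems: curvature $2\lambda$, and first three derivatives of the loss of order $R,R^2,R^3$. Its higher-order terms are omitted.

| | Problems | Bound | First term dominates for |
|---|---|---|---|
| Mann et al. [7] | all | $\frac{\kappa}{m}$ | N/A |
| Zhang et al. [16] | $\dim H=N$ | $\frac{\kappa}{pm}+\frac{\kappa^5+\kappa^3\log N}{m^2}$ | $p\lesssim\frac{m}{\kappa^4+\kappa^2\log N}$ |
| This paper | all | $\frac{\kappa}{pm}+\frac{\kappa^3}{m^2}$ | $p\lesssim\frac m{\kappa^2}$ |
| This paper | $\mathcal P(\rho,d)$ | $\frac{d}{pm}+\frac{\rho\kappa d}{m^2}$ | $p\lesssim\frac m{\rho\kappa}$ |

Table 1: Bounds on $\lambda\mathrm E\|w_{\mu_0}-w^\star\|^2$ for $\kappa\ge1$. Once capped at $\kappa/m$, the last two are optimal.

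## 3 Theoretical Analysis

We first record some properties of the log-partition function and a stability bound. We then analyze the weight vector of a single machine, and finally the mixture.

For a distribution $q$ on $\mathcal Y$ and $f\colon\mathcal Y\to\mathbb R$, let $B_q(f)=\log\mathrm E_qe^f-\mathrm E_qf$. This function of $f$ is convex, non-negative, and unchanged by adding a constant to $f$. If $q'=e^\theta q$ is also a distribution, expanding the definitions gives
$$B_q(f)=(\mathrm E_{q'}-\mathrm E_q)f+B_{q'}(f-\theta)-\mathrm E_{q'}\theta.\tag{3}$$
This is the Gibbs variational identity that underlies maxent duality.

**Lemma 1.** *Let $f,\theta,\beta$ be functions on $\mathcal Y$ with $|\theta|\le1$.*

*(a) If $q'\ge\gamma q$ with $0<\gamma<1$, then $B_{q'}(f)\ge\gamma B_q(f)$.*

*(b) $B_q(f)\le\frac12\mathrm E_q[f^2e^{|f|}]$, $\ B_q(\theta)\le\mathrm E_q\theta^2$, and $|B_q(\theta)-\frac12\mathrm{Var}_q\theta|\lesssim\mathrm E_q|\theta|^3$.*

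*(c) $|B_q(f+\theta)-B_q(\theta)|\le6B_q(f)+10\sqrt{B_q(f)\mathrm E_q\theta^2}$. Hence $B_q(f+\theta)\le11B_q(f)+6\mathrm E_q\theta^2$.*

*(d) If $\mathrm E_qf=0$, $\eta>0$ and $|\beta|\le\eta/4$, then $|\mathrm E_q[\beta f]|\le\eta B_q(f)+\mathrm E_q\beta^2/\eta$.*

*Proof.* (a) Write $q'=\gamma q+(1-\gamma)q''$, and use that $B_q(f)$ is concave in $q$ and non-negative.

(b) The first two bounds follow from $B_q(f)\le\mathrm E_q[e^f-1-f]$. For $0\le s\le1$, the third derivative of $s\mapsto B_q(s\theta)$ is the third central moment of $\theta$ under a distribution bounded by $e^2q$. Taylor's formula gives the last bound.

(c) Let $q_f\propto e^fq$ and $h^2=\sum_y(\sqrt{q_f}-\sqrt q)^2\le\mathrm{KL}(q\|q_f)=B_q(f)$. Then
$$B_q(f+\theta)-B_q(\theta)=B_q(f)+\log\mathrm E_{q_f}e^\theta-\log\mathrm E_qe^\theta.$$
The two logarithms differ by at most $e\,|(\mathrm E_{q_f}-\mathrm E_q)(e^\theta-1)|$. We have $q_f-q=(\sqrt{q_f}-\sqrt q)^2+2\sqrt q(\sqrt{q_f}-\sqrt q)$ and $|e^\theta-1|\le(e-1)|\theta|$. The difference is therefore at most $5(h^2+2h\sqrt{\mathrm E_q\theta^2})$. The second statement follows from the first and (b).

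(d) Apply (3) to $q'=(1+\alpha)q$ with $\alpha=\pm(\beta-\mathrm E_q\beta)/\eta$, and use $\mathrm E_{q'}\log(1+\alpha)\le\mathrm E_q\alpha^2$. □

Replacing $(\Phi,\lambda)$ by $(s\Phi,s^2\lambda)$ changes none of $\kappa$, $\rho$, $d_\star$, $\mathcal E(w_\mu)$ and $\lambda\|w_\mu-w^\star\|^2$. In the proofs of this section we take $R=1/8$.

Let $g_z=\nabla L_z(w^\star)+2\lambda w^\star$, a centered vector of norm at most $1/2$, and let $g=\frac1m\sum_ig_{z_i}$. Write $B_x=B_{q_x}$. Inside $B_x$, a vector $u\in H$ stands for the function $u\cdot\varphi(x,\cdot)$, and a function on $\mathcal X\times\mathcal Y$ stands for its section at $x$. Then
$$\begin{aligned}Q_S(u)&:=F_S(w^\star+u)-F_S(w^\star)=\lambda\|u\|^2+g\cdot u+\frac1m\sum_iB_{x_i}(u),\\Q(u)&:=\mathcal E(w^\star+u)=\lambda\|u\|^2+\mathrm E_xB_x(u).\end{aligned}\tag{4}$$
Let $v$ minimize $Q_S$. It is bounded, and $Q_S(v)\le Q_S(0)=0$.

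Lemmas 2 and 3 and Theorem 1 use only the right-hand sides of (4) and the conditions
$$\|\varphi\|\le1,\quad\mathrm E_{q_x}\varphi=0,\quad\|g_z\|\le1,\quad\mathrm Eg_z=0,\quad\Sigma=\mathrm E[g_z\otimes g_z]\preceq\rho(2\lambda I+A_0),\quad\rho\ge1.$$
They thus remain valid if we double $g_z$ and change $\lambda$ while keeping $q_x$ and $\varphi$ fixed. We will use this freedom in Theorem 3.

The next lemma is the standard stability argument [3, 7, 13]. Let $S'$ be $S$ with $z_1$ replaced by an independent copy $z_1'$. Let $v'$ minimize $Q_{S'}$, and put $\Delta=\mathrm E\|v-v'\|^2$.

**Lemma 2.** *We have $\|v-v'\|\le\frac2{\lambda m}$ and $\lambda m\Delta\le\mathrm E[Q(v)-Q_S(v)]\le\frac4{\lambda m}$.*

*Proof.* The function $\ell_z(u)=g_z\cdot u+B_x(u)$ is 2-Lipschitz. Adding the strong convexity inequalities for $Q_S$ and $Q_{S'}$ gives
$$2\lambda m\|v-v'\|^2\le[\ell_{z_1}(v')-\ell_{z_1}(v)]+[\ell_{z_1'}(v)-\ell_{z_1'}(v')].$$
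Each bracket is at most $2\|v-v'\|$ and has expectation $\mathrm E[Q(v)-Q_S(v)]$. □

We compare $v$ with its classical linearization $\xi$. Put
$$\xi_i=-\frac1mA^{-1}g_{z_i},\qquad\xi=\sum_i\xi_i,\qquad\zeta_i=\xi-\xi_i,\qquad\tau=\frac\rho{\lambda m},\qquad\varepsilon=\frac{\tau d_\star}m.$$
With our normalization, $\tau=64\rho\kappa/m$. Note that $\mathrm E[\xi\cdot A\xi]=d_\star/m$.

Even when $\tau$ is small, $\|\xi\|$ can be large, so a uniform Taylor expansion is not available. Each individual score $\xi\cdot\varphi(x,y)$, however, has variance at most $\tau$. We therefore use bounded versions of the leave-one-out scores to build an approximate dual solution. Let $\chi(t)=\frac14\sin4t$ and define
$$\theta_i(x,y)=\log\big(1+\chi(\zeta_i\cdot\varphi(x,y))-\mathrm E_{q_x}\chi(\zeta_i\cdot\varphi)\big),$$
$$T_x(u)=\mathrm E_{q_x}[\chi(u\cdot\varphi)\varphi],\qquad G=\frac1m\sum_iT_{x_i}(\zeta_i)-A_0\xi.$$
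Then $e^{\theta_i}q_x$ is a distribution lying between $\frac12q_x$ and $\frac32q_x$, and $|\theta_i|\le1$. Write $\theta=\theta_1$ and $\bar\theta=\mathrm E\theta$. The following moment bounds do not involve $v$ and are proved in Appendix A.

**Lemma 3.** *Suppose that $\tau\le1$.*

*(a) $\mathrm E\langle(\theta-\xi\cdot\varphi)^2\rangle+\mathrm E\langle\theta^4\rangle+\langle\bar\theta^2\rangle\lesssim\varepsilon$, and $\mathrm E\langle\theta^2\rangle\lesssim d_\star/m$.*

*(b) $\mathrm EB_{x_1}(\xi-\theta)\lesssim\varepsilon$.*

*(c) $\mathrm EG=\langle\beta\varphi\rangle$ for a function $\beta$ with $|\beta|\le2\tau$ and $\langle\beta^2\rangle\le4\varepsilon$.*

*(d) $\mathrm E\|G-\mathrm EG\|^2\lesssim\lambda\varepsilon$.*

**Theorem 1.** *There is a universal $\tau_0\in(0,1)$ such that, if $\tau\le\tau_0$,*
$$\lambda\mathrm E\|v-\xi\|^2+\mathrm E\,\mathrm E_xB_x(v-\theta)\lesssim\varepsilon\qquad\text{and}\qquad-\mathrm EQ_S(v)\lesssim\frac{d_\star}m.$$

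*Proof.* Let $r=v-\xi$, $b=\mathrm Ev=\mathrm Er$, and $\Gamma=\mathrm E[Q_S(\xi)-Q_S(v)]\ge0$. Define the training and test quantities
$$X=\mathrm EB_{x_1}(v-\theta),\qquad X'=\mathrm E\,\mathrm E_xB_x(v-\theta)=\mathrm EB_{x_1}(v'-\theta).$$
The last equality holds because $\theta$ is the same for $S$ and $S'$, and $x_1$ is independent of $S'$.

Apply (3) at each $x_i$ with $q_i'=e^{\theta_i}q_{x_i}$. Its linear term is $u\cdot T_{x_i}(\zeta_i)$. Since $g+2\lambda\xi=-A_0\xi$, we obtain for all $u$
$$Q_S(u)=\lambda\|u-\xi\|^2+G\cdot u+\frac1m\sum_iB_{q_i'}\big(u\cdot\varphi(x_i,\cdot)-\theta_i(x_i,\cdot)\big)+\text{const},$$
where the constant does not depend on $u$. Evaluate this at $v$ and at $\xi$, subtract, and take expectations. Lemma 1(a) gives $\frac12B_{x_i}\le B_{q_i'}\le\frac32B_{x_i}$. By exchangeability and Lemma 3(b),
$$\Gamma+\lambda\mathrm E\|r\|^2+\tfrac12X\le C\varepsilon-\mathrm E[G\cdot r].\tag{5}$$

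We absorb the fluctuation of $G$ into the regularizer, and its mean into the loss. Fix $\eta=1/500$ and assume $\tau\le\eta/8$. By Lemma 3(c,d) and Lemma 1(d),
$$-\mathrm E[G\cdot r]=-\mathrm E[(G-\mathrm EG)\cdot r]-\langle\beta\,b\cdot\varphi\rangle\le\tfrac\lambda2\mathrm E\|r\|^2+\eta\,\mathrm E_xB_x(b)+C\varepsilon.\tag{6}$$
Since $\|v-v'\|\le2\tau\le1$, Lemma 1(c) gives $X'\le11X+6\Delta$. Lemma 1(c), Jensen's inequality and Lemma 3(a) then give
$$\mathrm E_xB_x(b)\le11\,\mathrm E_xB_x(b-\bar\theta)+6\langle\bar\theta^2\rangle\le11X'+C\varepsilon\le121X+66\Delta+C\varepsilon.$$
As $121\eta<1/4$, (5) and (6) yield
$$\Gamma+\lambda\mathrm E\|r\|^2+X'\lesssim\varepsilon+\Delta.\tag{7}$$

It remains to bound $\Delta$. We have $\mathrm EQ_S(\xi)\ge\mathrm E[g\cdot\xi]=-d_\star/m$, so
$$-\mathrm EQ_S(v)\le d_\star/m+\Gamma.\tag{8}$$
By Lemma 1(c),
$$\mathrm EQ(v)\le2\lambda\mathrm E\|\xi\|^2+2\lambda\mathrm E\|r\|^2+11X'+6\mathrm E\langle\theta^2\rangle.$$
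By (7) and Lemma 3(a), both right-hand sides are $O(d_\star/m+\Delta)$. Lemma 2 therefore gives $\Delta\le C\tau(d_\star/m+\Delta)$. For $\tau_0$ small enough this implies $\Delta\lesssim\varepsilon$, and (7) and (8) complete the proof. □

The left-hand side of the first bound is convex in $(v,\xi,\theta)$, so the bound survives averaging. This gives the excess risk of the mixture with its exact leading constant, on each individual problem.

**Theorem 2.** *Suppose that $\Sigma\preceq\rho A$ with $\rho\ge1$, and that $m\ge64\rho\kappa/\tau_0$. Then, for all $p$ and $\mu$,*
$$\bigg|\sqrt{\mathrm E[\mathcal E(w_\mu)]}-\|\mu\|\sqrt{\frac{d_\star}{2m}}\bigg|\lesssim\frac{\sqrt{\rho\kappa d_\star}}m,\qquad\lambda\mathrm E\|w_{\mu_0}-w_{pm}\|^2\lesssim\frac{\rho\kappa d_\star}{m^2}.$$

*Proof.* Let $v_\mu=w_\mu-w^\star$, $\xi_\mu$ and $\theta_\mu$ be the $\mu$-averages of $v$, $\xi$ and $\theta$ over the machines. By independence,
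$$\sigma^2:=\frac{\|\mu\|^2d_\star}{2m}=\lambda\mathrm E\|\xi_\mu\|^2+\tfrac12\mathrm E\langle(\xi_\mu\cdot\varphi)^2\rangle.$$
By convexity, Theorem 1 and Lemma 3(a), each of
$$\lambda\mathrm E\|v_\mu-\xi_\mu\|^2,\qquad\mathrm E\,\mathrm E_xB_x(v_\mu-\theta_\mu),\qquad\mathrm E\langle(\theta_\mu-\xi_\mu\cdot\varphi)^2\rangle,\qquad\mathrm E\langle\theta_\mu^4\rangle$$
is $O(\varepsilon)$. In particular $\mathrm E\langle\theta_\mu^2\rangle\lesssim\sigma^2+\varepsilon$, and the Cauchy-Schwarz inequality gives $\mathrm E\langle|\theta_\mu|^3\rangle\lesssim\sigma\sqrt\varepsilon+\varepsilon$.

Write $\doteq$ for equality up to $O(\sigma\sqrt\varepsilon+\varepsilon)$. Using in turn Lemma 1(c), Lemma 1(b) and the triangle inequality in $L^2$,
$$\mathrm E\,\mathrm E_xB_x(v_\mu)\doteq\mathrm E\,\mathrm E_xB_x(\theta_\mu)\doteq\tfrac12\mathrm E\,\mathrm E_x\mathrm{Var}_{q_x}\theta_\mu\doteq\tfrac12\mathrm E\langle(\xi_\mu\cdot\varphi)^2\rangle.$$
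Likewise $\lambda\mathrm E\|v_\mu\|^2\doteq\lambda\mathrm E\|\xi_\mu\|^2$. Thus $\mathrm EQ(v_\mu)\doteq\sigma^2$. If $\sigma\ge\sqrt\varepsilon$, dividing by $\sigma$ gives $|\sqrt{\mathrm EQ(v_\mu)}-\sigma|\lesssim\sqrt\varepsilon$. Otherwise both terms of this difference are $O(\sqrt\varepsilon)$.

For the second bound, observe that $\xi_{\mu_0}$ is also the linearization for the pooled sample, and apply Theorem 1 to that sample. □

We now remove the condition on the sample size.

**Theorem 3.** *Let $\rho\ge1$. For every problem in $\mathcal P(\rho,d)$ and all $m$, $p$, $\mu$,*
$$\lambda\mathrm E\|w_\mu-w^\star\|^2\lesssim\mathcal R.$$
*If $m\ge768\kappa$, then also $\mathrm E[\mathcal E(w_\mu)]\lesssim\mathcal R$. For all $m$, with probability at least $1-\delta$,*
$$\|w_\mu-w^\star\|\le C\sqrt{\frac{\mathcal R}\lambda}+\frac{R\|\mu\|}\lambda\sqrt{\frac{2\log(1/\delta)}m}.\tag{9}$$

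*Proof.* By convexity and Lemma 2, $\mathrm EQ(v_\mu)\le\mathrm EQ(v)\lesssim\kappa/m$. This is the second entry of the minimum in (2). If $\tau\le\tau_0$, Theorem 2 gives the first entry.

Suppose that $\tau>\tau_0$, and let $t=\tau_0/(4\tau)<1$. Define $\widetilde Q_S$ by replacing $g_z$ with $2g_z$ and $\lambda$ with $\lambda/t$ in (4). The new objective has dispersion at most $4\rho$ and effective dimension at most $4d_\star$, so Theorem 1 applies with $\tilde\tau=\tau_0$. It gives $-\mathrm E\min\widetilde Q_S\lesssim d_\star/m$. By convexity $B_x(tv)\le tB_x(v)$, whence
$$\min\widetilde Q_S\le\widetilde Q_S(tv)\le t\,(Q_S(v)+g\cdot v)\le t\,g\cdot v.$$
Therefore $\Psi:=-\mathrm E[g\cdot v]\lesssim\tau d_\star/m=\varepsilon$. From $g\cdot v\le Q_S(v)\le0$ we get
$$\lambda\mathrm E\|v\|^2+\mathrm EB_{x_1}(v)\le\Psi,\qquad-\mathrm EQ_S(v)\le\Psi.$$
The first statement follows by convexity.

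If $m\ge768\kappa$, then $\lambda m\ge12$, and Lemma 1(c) and Lemma 2 give
$$\mathrm EQ(v)=\lambda\mathrm E\|v\|^2+\mathrm EB_{x_1}(v')\le11\Psi+6\Delta\le11\Psi+\tfrac12(\mathrm EQ(v)+\Psi).$$
Hence $\mathrm EQ(v_\mu)\le\mathrm EQ(v)\le23\Psi$. Finally, (9) follows from the first statement and (1). □

Theorems 2 and 3 allow a direct comparison of $w_{\mu_0}$ with $w_{pm}$. If $p\rho\kappa/m\to0$, both have expected excess risk $(1+o(1))\,d_\star/(2pm)$, however the problem and $\lambda$ vary with $m$. By Proposition 1, for a well-specified model with $R\|w_0\|$ bounded, this only requires $p=o(\lambda m/R^2)$. The effective dimension does not enter this condition, in contrast with the localization requirement $m\gtrsim\kappa d_\star$.

Without assumptions on $D$, take $R=1$ and $\lambda=m^{-1/4}$ as in [7]. The bounds of [7] and [16] on $\mathrm E\|w_{\mu_0}-w^\star\|$ are then no better than $m^{-1/4}$, for any $p$. Theorem 3 gives $O(p^{-1/2}m^{-1/4}+m^{-1/2})$, so averaging has its full effect up to $p\asymp\sqrt m$.

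## 4 Lower Bounds

As in the example of [14], the bias in our construction comes from symmetric noise passing through an asymmetric gradient. We realize this effect with a maxent loss, tune it to the dispersion $\rho$, and repeat it along orthogonal directions. In the proofs we take $R=1$ and write $a=2\lambda m=2m/\kappa$.

**Theorem 4.** *Let $2\le\rho\le d\le2\kappa$ and $m\ge1$. There is a problem in $\mathcal P(\rho,d)$ such that, for all $p$ and $\mu$,*
$$\Pr\big[\lambda\|w_\mu-w^\star\|^2\ge c\,\mathcal R\big]\ge c.$$
*If $m\ge\rho\kappa$, the problem has at most $\rho+3$ labels.*

*Proof.* We will choose integers $2\le K\le\rho$, $M\ge1$ and $1\le\nu\le m$. Put $J=\min\{\lfloor d/K\rfloor,\lfloor m/\nu\rfloor\}\ge1$.

The input equals each of $1,\dots,J$ with probability $\nu/m$, and $0$ otherwise. The features are $\Phi(x,y)=\phi(y)e_x$, where $e_1,\dots,e_J$ is the standard basis of $\mathbb R^J$ and $e_0=0$. There are $M+1$ labels with $\phi=1$, $MK$ labels with $\phi=-1/K$, and one label with $\phi=-1$. The observed label is independent of $x$ and has $\phi=\pm1$ with equal probabilities.

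Let $\Lambda(t)=\sum_ye^{t\phi(y)}$ and $\psi=\Lambda'/\Lambda$. The function $\psi$ is increasing, with
$$\psi(0)=0,\qquad\psi'(0)=\frac{M(1+1/K)+2}{M(K+1)+2}\ge\frac1K.$$
Hence $w^\star=0$, $\Sigma=(\nu/m)I\preceq KA$, and $d_\star\le JK\le d$. The problem lies in $\mathcal P(\rho,d)$.

Fix $t$ and let $\gamma(s)=\cosh(st)-1$. Since $\sum_y\phi(y)=0$,
$$\begin{aligned}\Lambda(t)\Lambda(-t)\big(\psi(t)+\psi(-t)\big)&=\sum_{y,y'}(\phi(y)+\phi(y'))\,\gamma(\phi(y)-\phi(y'))\\&=2M\big[(M+1)(K-1)\gamma(1+\tfrac1K)-(K+1)\gamma(1-\tfrac1K)\big]\\&\ge M^2(K-1)t^2.\end{aligned}\tag{10}$$
The inequality uses $\gamma(1-\frac1K)\le\frac{K-1}{K+1}\gamma(1+\frac1K)$, which holds by convexity, and $\gamma(1+\frac1K)\ge t^2/2$.

Consider one machine and one coordinate $j$. Let $n$ be the number of sample points with input $j$, and $Z$ the sum of their values $\phi(y_i)$. The $j$th coordinate of the solution solves
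$$f(t):=at+n\psi(t)=Z.\tag{11}$$
Define $t_\pm\in[0,|Z|/a]$ by $f(t_+)=|Z|$ and $f(-t_-)=-|Z|$. By (10),
$$f(t_-)-f(t_+)=n\big(\psi(t_-)+\psi(-t_-)\big)\ge0,\tag{12}$$
so $t_-\ge t_+$ on every sample.

Call the pair (machine, coordinate) *typical* if $\nu/2\le n\le\nu$ and $\sqrt n/2\le|Z|\le4\sqrt n$. The integer mean $\nu$ of the binomial variable $n$ is a median and a mode [5]. Chebyshev's inequality then gives the first condition probability at least $c$, using the median for $\nu\ge16$ and the mode otherwise. Given $n$, the second condition has probability at least $\frac3{16}-\frac1{16}$, by the Paley-Zygmund and Chebyshev inequalities.

We now choose the parameters so that every typical pair satisfies
$$t_-^2\gtrsim K/a\qquad\text{and}\qquad t_--t_+\gtrsim K/a.\tag{13}$$

*Case 1: $\lfloor\rho\rfloor\le10^6a$.* This includes the case $m\ge\rho\kappa$. Take $K=\lfloor\rho\rfloor$, $M=1$ and $\nu=\lceil Ka/4\rceil$. Then $\nu\le m$ because $K\le2\kappa$. Also $\nu\asymp Ka$ and $JK\asymp d$, and there are $K+3$ labels.

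For a typical pair, $|Z|\asymp\sqrt{Ka}$, so $t_\pm\le C$. On $[-C,C]$ we have $\Lambda\asymp K$ and $\psi'\le\Lambda''/\Lambda\lesssim1/K$, and therefore $f'\asymp a$. This gives $t_-\asymp\sqrt{K/a}$. By (10) and (12), $a(t_--t_+)\gtrsim nt_-^2/K\asymp K$, which proves (13).

*Case 2: $\lfloor\rho\rfloor>10^6a$.* Take
$$K=\min\{\lfloor\rho\rfloor,\lceil2\sqrt m\rceil\},\qquad\nu=\max\{1,\lfloor K^2/16\rfloor\},\qquad M=\lceil2e^{m/a}\rceil.$$
From $2\kappa>10^6a$ we get $2\sqrt m/a=\kappa/\sqrt m>10^3$, so $K/a>10^3$. Also $K^2/32\le\nu\le m$ and $JK^2\asymp\min\{dK,m\}$. A typical pair satisfies
$$|Z|\ge\frac K{16},\qquad\frac2K\le\frac{|Z|}n\le\min\Big\{1,\frac{32}K\Big\}.$$
Here the bound $2/K$ follows from $n=|Z|=1$ if $\nu=1$, and from $n\le K^2/16$ otherwise.

For $0\le t\le m/a$, the formula $\Lambda(t)=(M+1)e^t+MKe^{-t/K}+e^{-t}$ gives
$$-\psi(-t)\le\frac1K+\frac{e^t}{MK}\le\frac3{2K},\qquad\psi(t)\ge\frac{e^t-1}{e^t+K}.$$
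The first inequality yields $at_-\ge|Z|-3n/(2K)\ge|Z|/4$. Thus $t_-\ge K/(64a)\ge12$. The second then yields
$$\psi(t_-/2)\ge\frac{e^6-1}{e^6+K}\ge\frac78\min\Big\{1,\frac{32}K\Big\}\ge\frac{7|Z|}{8n}.$$
Hence $f(t_-/2)\ge|Z|$, that is, $t_+\le t_-/2$. This proves (13).

To conclude in both cases, condition on the values of $(n,|Z|)$ for all pairs. The signs $\epsilon$ of the variables $Z$ remain independent and uniform, with a fresh sign assigned when $Z=0$. Each local coordinate equals $\epsilon(t_++t_-)/2-(t_--t_+)/2$. So $w_\mu=u-b$, where $u$ is a Rademacher sum and $b$ is fixed by the conditioning.

Let $I_{kj}$ indicate that the pair $(k,j)$ is typical, and put
$$\Pi_1=\frac1J\sum_{k,j}\mu_kI_{kj},\qquad\Pi_2=\frac1{J\|\mu\|^2}\sum_{k,j}\mu_k^2I_{kj}.$$
By (13) and $t_-\ge t_+$, we have $\|b\|\ge J^{-1/2}\sum_jb_j\gtrsim\sqrt J\,\Pi_1K/a$. The conditional second moment $V$ of $\|u\|$ satisfies $V\gtrsim J\|\mu\|^2\Pi_2K/a$, and the fourth moment is at most $3V^2$.

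By the Paley-Zygmund inequality and symmetry, the event $\{\|u\|^2\ge V/2,\ u\cdot b\le0\}$ has conditional probability at least $1/24$. On it, $\|w_\mu\|^2\ge V/2+\|b\|^2$. Each $\Pi_i$ lies in $[0,1]$ and has mean at least $c$, so it exceeds $c/2$ with probability at least $c/2$. Using the one that corresponds to the larger term below, we find that with constant probability
$$\lambda\|w_\mu\|^2\gtrsim\frac{JK}m\Big(\|\mu\|^2+\frac{K\kappa}m\Big).$$

In Case 1 the right-hand side is $\gtrsim\mathcal R$. In Case 2 it is $\gtrsim\kappa\min\{dK,m\}/m^2$, and either $K=\lfloor\rho\rfloor$ or $dK\ge K^2\ge m$. Since $\rho\kappa/m\ge1\ge\|\mu\|^2$ in that case, it is again $\gtrsim\mathcal R$. □

Theorems 3 and 4 prove (2). Over the class of all problems they also give the optimal form of (1), including its dependence on the confidence level.

**Corollary 1.** *Let $\lambda\le R^2$. For every problem, with probability at least $1-\delta$,*
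$$\|w_\mu-w^\star\|\le\frac{CR}{\lambda\sqrt m}\bigg[\|\mu\|\sqrt{\log\frac e\delta}+\min\Big\{1,\frac{R^2}{\lambda\sqrt m}\Big\}\bigg].$$
*If $e^{-m}\le\delta\le c$, there is a problem for which the reverse inequality, with $c$ in place of $C$, holds with probability at least $\delta$.*

*Proof.* For $\rho=d=2\kappa$ we have $\mathcal R\asymp\frac\kappa m(\|\mu\|^2+\min\{1,\kappa^2/m\})$. The upper bound thus follows from (9). For the converse it suffices to attain each term separately, and Theorem 4 attains the second.

For the first, take a single input, two equally likely observed labels with features $\pm1$, and $M$ unobserved labels with feature $0$. As $M\to\infty$, (11) shows that on each of the finitely many samples $w_\mu$ tends to the Rademacher sum $a^{-1}\sum_{k,i}\mu_k\epsilon_{ki}$. Montgomery-Smith [9] proved that
$$\Pr\Big[\sum_l\alpha_l\epsilon_l>c\,t\|\alpha\|_2\Big]\ge c\,e^{-t^2/c}\qquad\text{for }0<t\le\|\alpha\|_2/\|\alpha\|_\infty.$$
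Here $\|\alpha\|_2=\|\mu\|/(2\lambda\sqrt m)$ and $\|\alpha\|_2/\|\alpha\|_\infty\ge\sqrt m$. Take $t^2=\frac c2\log(1/\delta)$ and $M$ large. □

The problems of Theorem 4 are misspecified. The bias term at $\rho\asymp1$ is also attained by a well-specified model.

**Proposition 2.** *Let $2\le d\le2\kappa$ and $m\ge C\kappa$. There is a problem in $\mathcal P(1,d)$ with three labels, well specified with $w_0=0$, for which $\lambda\|\mathrm Ew_\mu-w^\star\|^2\gtrsim\kappa d/m^2$ for all $p$ and $\mu$.*

*Proof.* Use the construction above with three equally likely labels having $\phi=1,-\frac12,-\frac12$. Take $\nu=\lceil a/2\rceil$ and $J=\min\{\lfloor d\rfloor,\lfloor m/\nu\rfloor\}\asymp d$. Then $w^\star=0$, $\Sigma=A_0$ and $d_\star\le J$.

Now $0\le\psi'\le1$ and $\psi(t)=t/2+t^2/8+O(|t|^3)$ on $\mathbb R$. The solution $t$ of (11) satisfies $|Z|/(a+n)\le|t|\le|Z|/a$. Moreover $\mathrm E[Z|n]=0$, $\mathrm E[Z^2|n]=n/2$ and $\mathrm E|Z|^3\lesssim a^{3/2}$. Divide (11) by $a+n/2$ and take expectations. Restricting the quadratic term to the event $\nu/2\le n\le\nu$ gives
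$$-\mathrm Et=\mathrm E\Big[\frac n{a+n/2}\Big(\frac{t^2}8+O(|t|^3)\Big)\Big]\ge\frac ca-\frac C{a^{3/2}}\gtrsim\frac1a$$
for $a$ large enough. Hence $\lambda\|\mathrm Ew_\mu\|^2\gtrsim\lambda J/a^2\asymp\kappa d/m^2$. □

## 5 Conclusion

Formula (2) gives the worst-case error of the mixture weight method for every sample size and every mixture. For $m\ge\rho\kappa$, the uniform mixture retains the worst-case accuracy of pooled training exactly when $p\lesssim\lambda m/(\rho R^2)$. This limit ranges from $\lambda m/R^2$ for well-specified models of bounded norm down to $\lambda^2m/R^4$ under arbitrary misspecification.

The results have three limitations. The universal constants were not optimized. The lower bounds allow the number of labels to grow, exponentially so in Case 2 of Theorem 4, and the worst case for a fixed label set may be smaller. Finally, the dependence on $\delta$ is shown to be optimal only over the class of all problems.

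## A Proof of Lemma 3

We use leave-one-out identities in place of matrix concentration, an approach taken for ridge regression in [10].

*Proof.* The definitions give
$$\|\xi_i\|\le\tau,\qquad\xi_i\cdot A\xi_i\le\frac\tau m,\qquad\mathrm E[\xi_i\cdot A\xi_i]=\frac{d_\star}{m^2},\qquad\mathrm E\|\xi_i\|^2\le\varepsilon,\qquad\mathrm E[\xi_i\otimes\xi_i]\preceq\frac{\rho A^{-1}}{m^2}.\tag{14}$$
The function $\chi$ is 1-Lipschitz with $\chi(0)=0$. The function $\omega(t)=\chi(t)-t$ satisfies $|\omega''|\le4$, $|\omega'(t)|\le4|t|$ and $|\omega(t)|\le2t^2$.

For fixed $(x,y)$, let $t=\zeta_1\cdot\varphi(x,y)$ and $s^2=\mathrm Et^2$. By (14), $s^2\le\tau$ and $\langle s^2\rangle\le d_\star/m$. The variable $t$ is a sum of independent centered terms bounded by $\tau\le1$. Applying $e^u\le1+u+\frac12u^2e^{|u|}$ to each term gives
$$\mathrm E\cosh2t\le\exp(2e^{2\tau}s^2)\le1+2s^2+C\tau s^2.$$
Since $t^4e^{|t|}\lesssim\cosh2t-1-2t^2$, it follows that
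$$\mathrm E\langle t^4e^{|t|}\rangle\lesssim\tau\langle s^2\rangle\le\varepsilon.\tag{15}$$

(a) Write $\theta=\log(1+\alpha)$. Since $\mathrm E_{q_x}t=0$, we have $\alpha=t+\omega(t)-\mathrm E_{q_x}\omega(t)$. Also $|\alpha|\le\min\{\frac12,|t|+\mathrm E_{q_x}|t|\}$ and $|\theta-\alpha|\le\alpha^2$. Hence
$$|\theta-t|\le4(t^2+\mathrm E_{q_x}t^2),\qquad|\theta|\le2(|t|+\mathrm E_{q_x}|t|).\tag{16}$$
The claims follow from (14)–(16), because $\xi\cdot\varphi=t+\xi_1\cdot\varphi$ and $\bar\theta=\mathrm E[\theta-t]$.

(b) By Lemma 1(b), (16) and $|\theta|\le1$,
$$B_x(\zeta_1-\theta)\lesssim\mathrm E_{q_x}\big[(t^4+\mathrm E_{q_x}t^4)e^{|t|}\big]\le2\,\mathrm E_{q_x}[t^4e^{|t|}].$$
The last step holds because $t^4$ and $e^{|t|}$ both increase with $|t|$, so they are non-negatively correlated. As $x_1$ is independent of $\zeta_1$, (15) gives $\mathrm EB_{x_1}(\zeta_1-\theta)\lesssim\varepsilon$. By Lemma 1(c),
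$$\mathrm EB_{x_1}(\xi-\theta)\le11\,\mathrm EB_{x_1}(\zeta_1-\theta)+6\,\mathrm E\|\xi_1\|^2\lesssim\varepsilon.$$

(c) Let $\Omega(u)=\langle\omega(u\cdot\varphi)\varphi\rangle$ and $U_x(u)=T_x(u)-A_0u-\Omega(u)$, so that $\mathrm E_xU_x(u)=0$. Put $W_i=U_{x_i}(\zeta_i)$. Since $\sum_i\zeta_i=(m-1)\xi$,
$$G=\frac1m\sum_iW_i+\frac1m\sum_i\Omega(\zeta_i)-\frac1mA_0\xi.\tag{17}$$
The first and last terms have mean zero. Thus $\mathrm EG=\langle\beta\varphi\rangle$ with $\beta=\mathrm E\omega(t)$. Both claims follow from $|\beta|\le2s^2$.

(d) Since $\lambda\varepsilon=\rho d_\star/m^2$, it suffices to show that each term of (17) has variance $O(\rho d_\star/m^2)$. The last term has second moment at most $d_\star/m^3$, because $A_0^2\preceq A_0\preceq A$.

For the first term, the Lipschitz property of $\chi$ gives
$$\mathrm E_x\|U_x(u)-U_x(u')\|^2\le\mathrm E_x\|T_x(u)-T_x(u')\|^2\le(u-u')\cdot A(u-u').$$
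As $U_x(0)=0$, we get $\mathrm E\|W_i\|^2\le d_\star/m$. For $j\ne i$, the vector $W_{ij}=U_{x_i}(\zeta_i-\xi_j)$ satisfies $\mathrm E\|W_i-W_{ij}\|^2\le d_\star/m^2$. It does not depend on $z_j$, whereas $W_j$ and $W_{ji}$ have mean zero over $z_j$. The same holds with $i$ and $j$ exchanged. Therefore
$$\mathrm E[W_i\cdot W_j]=\mathrm E[(W_i-W_{ij})\cdot(W_j-W_{ji})]\le d_\star/m^2.$$
The first term of (17) thus has second moment at most $2d_\star/m^2$.

The variance of the middle term is at most that of $\Omega(\zeta_1)$, which is zero if $m=1$. For $m\ge2$, let $\zeta=\zeta_1-\xi_2$. The Efron-Stein inequality [2, Theorem 3.1] states that $\mathrm{Var}\,Y\le\sum_i\mathrm E(Y-Y_i)^2$ for functions $Y,Y_i$ of independent variables such that $Y_i$ does not depend on the $i$th one. Applied coordinatewise, it gives
$$\mathrm E\|\Omega(\zeta_1)-\mathrm E\Omega(\zeta_1)\|^2\le m\,\mathrm E\|\Omega(\zeta+\xi_2)-\Omega(\zeta)\|^2.\tag{18}$$
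Let $P=\langle\omega'(\zeta\cdot\varphi)\,\varphi\otimes\varphi\rangle$. By Taylor's formula,
$$\|\Omega(\zeta+\xi_2)-\Omega(\zeta)-P\xi_2\|\le2\,\xi_2\cdot A\xi_2.$$
By (14), this remainder has second moment at most $4\tau d_\star/m^3$.

For any scalar function $f$, the Cauchy-Schwarz inequality and $A_0\preceq A$ give $\|A^{-1/2}\langle f\varphi\rangle\|^2\le\langle f^2\rangle$. Apply this to $f=\omega'(\zeta\cdot\varphi)\,\varphi\cdot e_j$ and sum over an orthonormal basis $(e_j)$ of $H$. The result is
$$\mathrm{tr}(PA^{-1}P)\le\langle\omega'(\zeta\cdot\varphi)^2\|\varphi\|^2\rangle\le16\,\zeta\cdot A\zeta.$$
Since $P$ is independent of $\xi_2$, (14) yields
$$\mathrm E\|P\xi_2\|^2\le\frac{\rho}{m^2}\,\mathrm E\,\mathrm{tr}(PA^{-1}P)\le\frac{16\rho d_\star}{m^3}.$$
The right-hand side of (18) is therefore $O(\rho d_\star/m^2)$. □
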